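\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}

\begin{document}

\title{A Sharp Overparameterization Threshold for\\ Stochastic Dual Space Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual Space Preconditioned SGD passes each stochastic gradient through a map $\nabla K$ before taking a step. For a linear model with $n$ samples and $d>n$ features, Ghane, Akhtiamov and Hassibi proved that it interpolates when $K$ is isotropic, and left the nonisotropic case open. We show that, for Gaussian data and batch size one, this case has a phase transition strictly inside the overparameterized regime. For $K=\frac12\|\cdot\|_p^2$, the critical value of $n/d$ is $(\E|g|^p)^2/\E|g|^{2p-2}$, where $g$ is standard normal. Below it, the weights converge at a dimension-free rate per epoch, and we compute the risk of the limit exactly. Above it, no step size schedule drives the expected loss to zero, and small constant steps diverge exponentially almost surely.

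For sign descent the critical value is $2/\pi$, and we prove that it is a limit on information. No algorithm that sees the signs of the features and makes $d^{1-\epsilon}$ forward passes can fit label noise better than least squares with $2d/\pi$ parameters, and this bound is attained. Finally, coordinatewise clipping and Adam-like normalization converge once $d/n$ exceeds an absolute constant.
\end{abstract}

\section{Introduction}

Many of the optimizers used to train large models, including SignSGD \cite{bernstein}, gradient clipping and Adam, transform the gradient nonlinearly. The Dual Space Preconditioning of Maddison et al.\ \cite{maddison} models such a transformation as the gradient of a convex function $K$. With batch size one, the stochastic iteration is
\begin{equation}\label{alg}
w_t=w_{t-1}-\eta_t\nabla K\bigl(\nabla\calL_{i_t}(w_{t-1})\bigr),
\end{equation}
where $i_1,i_2,\dots$ are independent and uniform on $[n]$. We study the squared loss
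\[
\calL_i(w)=\tfrac12(x_i^Tw-y_i)^2,\qquad \calL=\frac1n\sum_{i=1}^n\calL_i,
\]
where the data matrix $X\in\R^{n\times d}$ has rows $x_i^T$ and $n<d$.

Ghane, Akhtiamov and Hassibi \cite{source} recently analyzed this overparameterized setting. They showed that the full-batch method interpolates for a large class of $K$. They also showed that the stochastic method does so for isotropic $K=h(\|\cdot\|_2)$, with the same implicit bias as SGD. Both results only require $X$ to have full row rank. They list the extension to stochastic nonisotropic preconditioners as an open direction.

Sign-type methods are known to fail on specially constructed data. The remaining question is whether they interpolate typical data, and how much overparameterization this takes. We answer it for Gaussian $X$ when $n/d\to\gamma\in(0,1)$. For $K=\frac12\|\cdot\|_p^2$, let $\tau$ be the limiting cosine of the angle between a sample $x$ and its update direction $\nabla K(x)$. Then
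\[
\text{\eqref{alg} converges if }\gamma<\tau^2,\qquad\text{and diverges if }\tau^2<\gamma<1 .
\]
In this sense the optimizer can use only $\tau^2d$ of the $d$ parameters. In the second range, interpolating solutions exist and $X$ has bounded condition number, but reducing the step size does not restore convergence.

\subsection{Related Work}

\textbf{Failure of sign-type updates:} Sethares et al.\ \cite{sethares} showed that the stability of signed-regressor LMS is decided by the eigenvalues of a nonsymmetric averaged matrix, and exhibited inputs on which it diverges. Karimireddy et al.\ \cite{karimireddy} gave convex counterexamples for SignSGD and repaired the method with error feedback. Lorenz, Rose and Sch\"opfer \cite{lorenz} gave spectral conditions for randomized Kaczmarz with a mismatched adjoint, of which \eqref{alg} with $K=\frac12\|\cdot\|_p^2$ is essentially an instance. The reduction to a nonsymmetric matrix, and the description of the limit as an oblique projection, come from this line of work. To our knowledge, the threshold on random data has not been determined before.

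\textbf{Stochastic nonlinear preconditioning:} The high-dimensional analyses of SignSGD in \cite{xiao,kim} draw a fresh sample at each step, so they do not concern the interpolation of a fixed data set. The work \cite{li} studies the implicit bias of mini-batch steepest descent, and \cite{gao} proves linear convergence of stochastic Adam on sufficiently wide physics-informed networks.

\textbf{Nonsymmetric random matrices:} For two jointly Gaussian correlated matrices, the eigenvalues of $X_1X_2^*$ fill an ellipse \cite{vinayak,akemann}. Its numerical range is studied in \cite{byun}. Our threshold is the point at which this ellipse reaches the origin. Those results do not apply here, since our second matrix is a nonlinear function of the first. We use the comparison theorems of \cite{bvh,bcsv}; Han \cite{han} used tools of this type to study outliers of elliptic band matrices.

\subsection{Contributions}
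\begin{enumerate}
\item For every $\ell_p$ preconditioner with $1\le p<\infty$, we find the exact amount of overparameterization that \eqref{alg} needs. We also compute the risk of its limit, which blows up at the threshold.
\item We determine the smallest training loss on pure noise that can be reached from the signs of the features and $d^{1-\epsilon}$ forward passes. The lower bound covers SignSGD with any loss and any adaptive step size rule based on these quantities.
\item We prove global convergence of \eqref{alg} for a class of separable preconditioners, containing the Adam-like example of \cite{source}, when $d$ is a large enough constant multiple of $n$.
\end{enumerate}

\section{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for coordinate vectors, and $g$ for a standard normal variable. Scalar functions act entrywise. An event holds w.h.p.\ if its probability tends to one as $d\to\infty$. Constants $c,C>0$ do not depend on $d$ unless stated otherwise.

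\begin{definition}[$\ell_p$ Preconditioner]
For $1\le p<\infty$, let $\psi_p(u)=\sign(u)|u|^{p-1}$ and
\[
K_p(v)=\tfrac12\|v\|_p^2,\qquad \nabla K_p(v)=\|v\|_p^{2-p}\psi_p(v),\qquad \nabla K_p(0)=0 .
\]
With $\mu_q=\E|g|^q$, set
\[
\tau_p=\mu_p/\sqrt{\mu_{2p-2}},\qquad \kappa=(d\mu_p)^{1/p}.
\]
\end{definition}

By Cauchy--Schwarz, $\tau_p<1$ unless $p=2$. We write $\eta_t=\theta_t/\kappa^2$, so that $\theta_t=1$ approximately cancels the sampled residual.

\begin{definition}[Sign-Based Algorithm]\label{def:sign}
A sign-based algorithm with $k$ passes receives $\sign(X)$, $y$, $w_0$ and independent randomness. It repeatedly chooses $i\in[n]$ and $q\in\R^d$, using everything it has seen, and observes $x_i^Tq$. Each $i$ is chosen at most $k$ times. It then outputs some $\hat w\in\R^d$.
\end{definition}

\begin{assumptions}\label{ass}
\begin{enumerate}
\item $X$ has independent standard normal entries, and $n/d\to\gamma\in(0,1)$.
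\item $y=Xw_*+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$ is fixed. The matrix $X$, the noise $\xi$ and the pair $(w_0,w_*)$ are independent.
\end{enumerate}
\end{assumptions}

Besides classical random matrix theory \cite{bai}, the proofs use the following results.

\begin{fact}[{\cite[Theorems 2.2 and 2.4]{bcsv}, \cite{bvh}}]\label{fact:free}
Let $Y=Y_0+\sum_iY_i$ be a self-adjoint $N\times N$ matrix, where $Y_0$ is deterministic and the $Y_i$ are independent, centered and self-adjoint with $\|Y_i\|\le b$. Let $s^2=\|\E(Y-Y_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. Obtain $Y_\free$ by replacing the real and imaginary parts of the entries by a semicircular family with the same mean and covariance. With probability at least $1-2Ne^{-t}$, the spectra of $Y$ and $Y_\free$ are within Hausdorff distance
\[
C\bigl(\sqrt{vs}\,(\log N)^{3/4}+v\sqrt t+b^{1/3}s^{2/3}t^{2/3}+bt\bigr).
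\]
\end{fact}

\begin{fact}[{\cite[Theorems 2.1 and 2.3]{pisier}}]\label{fact:mart}
For a random matrix $Y$ and $2\le q<\infty$, let $\|Y\|_{(q)}=(\E\Tr(Y^TY)^{q/2})^{1/q}$. Up to constants depending only on $q$, matrix martingale differences $Y_t$ satisfy
\[
\Bigl\|\sum_tY_t\Bigr\|_{(q)}\asymp\Bigl\|\Bigl(\sum_tY_t^TY_t\Bigr)^{1/2}\Bigr\|_{(q)}+\Bigl\|\Bigl(\sum_tY_tY_t^T\Bigr)^{1/2}\Bigr\|_{(q)} .
\]
For arbitrary random matrices $Y_t$ and a filtration $(\calF_t)$, replacing each $Y_t$ by $\E[Y_t|\calF_{t-1}]$ increases $\|(\sum_tY_tY_t^T)^{1/2}\|_{(q)}$ by at most a factor $C_q$.
\end{fact}

\begin{fact}[Tur\'an--Nazarov \cite{nazarov}]\label{fact:turan}
Let $f(h)=\sum_{j=0}^3c_je^{\lambda_jh}$ with $c_j\in\mathbb C$ and $\lambda_j\in\R$. If $E\subset[0,1]$ has measure $|E|>0$, then $\sup_{[0,1]}|f|\le Ce^{\max_j|\lambda_j|}|E|^{-3}\sup_E|f|$.
\end{fact}

A \emph{restricted Gaussian} is a random vector with density proportional to $e^{-\|x\|^2/2}$ on a convex subset of an affine subspace.

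\begin{fact}[\cite{ledoux,lovasz}]\label{fact:lc}
A $1$-Lipschitz function $F$ of a restricted Gaussian has variance at most $1$, and $\Prob(F-\E F\ge b)\le e^{-b^2/2}$ for $b\ge0$. Marginals of log-concave functions are log-concave. A real log-concave variable $Y$ satisfies $\Prob(Y\ge\E Y)\ge1/e$, and its density is at most $1$ if its variance is $1$.
\end{fact}

\section{Main Results}

Fix $p\ne2$ and write $\tau=\tau_p$. Let $V$ have rows $\sqrt d\,\kappa^{-2}\nabla K_p(x_i)^T$, and define
\[
\bar X=X/\sqrt d,\qquad M=\bar XV^T,\qquad R(z)=(M+zI)^{-1}.
\]
Since $\nabla K_p(sx)=s\nabla K_p(x)$ for real $s$, the residual $r_t=Xw_t-y$ of \eqref{alg} obeys
\begin{equation}\label{eq:res}
r_t=(I-\theta_tMe_{i_t}e_{i_t}^T)\,r_{t-1}.
\end{equation}
The analysis therefore starts from the left edge of the spectrum of $M$. Put
\[
\phi(m)=\frac{(1-m)(1-\gamma m)}{m},\qquad
z_\star=\phi\Bigl(\frac{\tau}{\sqrt\gamma}\Bigr)=\Bigl(\frac{\sqrt\gamma}{\tau}-1\Bigr)(1-\tau\sqrt\gamma).
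\]
The number $z_\star$ has the sign of $\gamma-\tau^2$.

\begin{proposition}\label{prop}
Under Assumptions \ref{ass}, the following hold for each $\delta>0$.
\begin{enumerate}[I)]
\item W.h.p., $\|R(z)\|\le C_\delta$ for all $z$ with $\re z\ge z_\star+\delta$.
\item If $0<m<\tau/\sqrt\gamma$, $\varrho=m\sqrt\gamma/\tau$ and $R=R(\phi(m))$, then in probability
\[
\frac{\|R\|_F^2}{n}\to\frac{m^2}{(1-\gamma m)^2(1-\varrho^2)},\quad
\frac{\|V^TR\|_F^2}{n}\to\frac{m^2}{\tau^2(1-\varrho^2)},\quad
\frac{\|I-V^TR\bar X\|_F^2}{d}\to\frac{(1-\gamma m)^2}{1-\varrho^2}.
\]
\item If $\gamma>\tau^2$, then w.h.p.\ $M$ has an eigenvalue within $\delta$ of $-z_\star$.
\end{enumerate}
\end{proposition}

\subsection{The Threshold for $\ell_p$ Preconditioners}

\begin{theorem}[Sharp Threshold]\label{thm:lp}
Let $p\in[1,\infty)\setminus\{2\}$ and run \eqref{alg} with $K=K_p$ under Assumptions \ref{ass}. In I) and III), expectations and almost sure statements refer to the sampled indices.
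\begin{enumerate}[I)]
\item If $\gamma<\tau_p^2$, there are $\theta_0,c,C>0$, depending only on $p$ and $\gamma$, such that w.h.p.\ every constant step $\theta\in(0,\theta_0]$ gives, for all $t$,
\[
\E\|w_t-w_\infty\|^2\le C\Bigl(1-\frac{c\theta}{n}\Bigr)^t\|w_0-w_\infty\|^2,\qquad
w_\infty:=w_0+V^T(XV^T)^{-1}(y-Xw_0).
\]
\item If moreover $\E(w_0-w_*)(w_0-w_*)^T=\beta^2I/d$ for a fixed $\beta$, then in probability
\[
\E\bigl[\|w_\infty-w_*\|^2\,\big|\,X\bigr]\to\frac{\tau_p^2(1-\gamma)^2\beta^2+\gamma\sigma^2}{\tau_p^2-\gamma}.
\]
\item If $\tau_p^2<\gamma<1$, then w.h.p.\ there are data-dependent $c_0,\bar\theta>0$ with the following properties. For every schedule $\theta_t\ge0$ chosen before the indices are sampled,
\[
\E\calL(w_t)\ge c_0\prod_{s=1}^t\Bigl(1+\frac{z_\star\theta_s}{2n}\Bigr)^2 .
\]
For every constant step $\theta\in(0,\bar\theta]$, almost surely $\liminf_{t}\,t^{-1}\log\calL(w_t)>0$.
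\end{enumerate}
\end{theorem}

\begin{remark}
For $p>2$, the function $K_p$ is convex and coercive and has a Lipschitz gradient. For small $\eta$ the problem then satisfies Assumptions 1 and 2 of \cite{source}, and the full-batch loss tends to zero for every $\gamma<1$. Part III shows that isotropy cannot be dropped from \cite[Theorem 2]{source}, even for Gaussian data.
\end{remark}

\begin{remark}
The limit $w_\infty$ does not depend on the step size. Setting $\tau_p=1$ in Part II gives the known risk $(1-\gamma)\beta^2+\gamma\sigma^2/(1-\gamma)$ of the GD solution \cite{hastie}. The preconditioner moves the pole of this curve from $n=d$ to $n=\tau_p^2d$.
\end{remark}

\subsection{General Sign-Based Algorithms}

Theorem \ref{thm:lp} uses the linearity of \eqref{eq:res}. For $p=1$, where $\tau_1^2=2/\pi$, the obstruction also applies to arbitrary nonlinear and adaptive methods.

\begin{theorem}[Capacity of Sign-Based Algorithms]\label{thm:sign}
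Let Assumptions \ref{ass} hold with $\gamma>2/\pi$, fix $\epsilon,\delta\in(0,1)$, and set
\[
\calL_\star=\frac{\sigma^2}{2}\Bigl(1-\frac{2}{\pi\gamma}\Bigr).
\]
\begin{enumerate}[I)]
\item Every sign-based algorithm with at most $d^{1-\epsilon}$ passes satisfies $\calL(\hat w)\ge\calL_\star-\delta$ w.h.p. The bound holds simultaneously for polynomially many outputs, such as all the iterates of a run.
\item If $w_*=0$, there is a sign-based algorithm with $O(\log(2/\delta))$ passes that satisfies $\calL(\hat w)\le\calL_\star+\delta$ w.h.p.
\end{enumerate}
\end{theorem}

\begin{remark}
Least squares with $d'<n$ features has expected training loss $\frac{\sigma^2}{2}(1-d'/n)$ on pure noise. Thus $\calL_\star$ corresponds to $d'=2d/\pi$. The exponent in the number of passes is optimal, since $d$ passes reveal $X$.
\end{remark}

\subsection{Separable Preconditioners}

\begin{theorem}[Separable Preconditioners]\label{thm:sep}
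There is an absolute constant $\gamma_0>0$ such that, under Assumptions \ref{ass} with $\gamma<\gamma_0$, the following holds w.h.p. Let $\nabla K$ act entrywise as a nonzero function $\psi$ that is odd, nondecreasing, $L_K$-Lipschitz and concave on $[0,\infty)$. For every $w_0$, every $y$ and every constant step $0<\eta\le1/(5L_Kd)$, the iterates \eqref{alg} almost surely converge, at an exponential rate, to a solution of $Xw=y$.
\end{theorem}

\section{Examples and Discussion}

\textbf{1) Scaled Sign Descent:} For $K_1$, the update direction is $\|\nabla\calL_{i_t}\|_1\sign(\nabla\calL_{i_t})$. By Theorem \ref{thm:lp}, the critical value of $d/n$ is $\pi/2$. This method needs about $57\%$ more parameters than SGD to interpolate.

\textbf{2) SignSGD:} For a loss $\ell(x_i^Tw-y_i)$, the sign of the gradient is $\sign(\ell'(x_i^Tw-y_i))\sign(x_i)$, which costs one query. The norm $\|x_i\|_1=x_i^T\sign(x_i)$ costs one more. Definition \ref{def:sign} therefore covers per-sample SignSGD and every $K=h(\|\cdot\|_1)$. It allows any sampling order, weight decay, majority votes of per-sample signs, and momentum applied after the sign. Scaled sign descent belongs to this class, so Theorems \ref{thm:lp} and \ref{thm:sign} show that $2/\pi$ is the exact threshold of the class. Error feedback and momentum inside the sign use more of $x_i$ and are not covered.

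\textbf{3) Smooth Preconditioners:} We have $\tau_3^2=8/(3\pi)$, $\tau_4^2=3/5$ and $\tau_6^2=5/21$, and $\tau_p\to0$ as $p\to\infty$. No fixed ratio $d/n$ suffices for all smooth convex $K$.

\textbf{4) Adam and Coordinatewise Clipping:} Theorem \ref{thm:sep} applies to the Adam-like map $\psi(u)=u/(\epsilon+|u|)$ of \cite{source}, with $L_K=1/\epsilon$. It also applies to $\psi(u)=\sign(u)\min\{|u|,\epsilon\}$, with $L_K=1$. The required overparameterization depends neither on $\epsilon$ nor on the initialization.

\section{Outline of the Proofs}

\subsection{Outline of the Proof of Theorem \ref{thm:lp}}

We linearize $M+zI$ and factor its free model explicitly. Fact \ref{fact:free} then shows that $\|R(z)\|$ is bounded to the right of $z_\star$ and polynomially large at $z_\star$. Below the threshold, the first bound supplies a well-conditioned quadratic Lyapunov function.

Above the threshold more is needed, because a nonnormal matrix can have a large resolvent far from its spectrum. We prove a polynomial bound on a fractional moment of $\|R(z)\|$. If there were no eigenvalue nearby, the three estimates would contradict Hadamard's three circles theorem.

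\subsection{Outline of the Proof of Theorem \ref{thm:sign}}

Write $X=\tau_1\sign(X)+Z$. The algorithm knows the first term and learns about $Z$ only through queries. A matrix martingale estimate shows that, in one fixed quadratic form, $Z(\hat w-w_*)$ behaves like fresh noise of variance $(1-\tau_1^2)\|\hat w-w_*\|^2$. Fitting the labels therefore creates more noise to be fitted. A ridge regression identity turns this into the lower bound.

\section{Conclusion}

With a nonisotropic preconditioner, having more parameters than samples does not ensure that stochastic descent interpolates. We found the exact requirement for $\ell_p$ preconditioners and for the class of sign-based algorithms. The results assume Gaussian features and per-sample preconditioning. The exact thresholds for preconditioned mini-batch gradients, for SignSGD with a prescribed schedule, and for the Adam-like map remain open.

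\appendix

Throughout, we use that $\|\bar X\|,\|V\|\le C$ w.h.p. This follows from the Bai--Yin theorem and \eqref{eq:D} below.

\subsection{Proof of Theorem \ref{thm:lp}.I and \ref{thm:lp}.II}

\begin{proof}
Here $z_\star<0$. By Proposition \ref{prop}.I, the spectrum of $M$ lies in the open right half-plane, and $\|R(\mathrm i\omega)\|\le C/(1+|\omega|)$ for real $\omega$. The matrix
\[
P=\int_0^\infty e^{-sM^T}e^{-sM}\,ds
\]
solves $M^TP+PM=I$. Plancherel's theorem gives $v^TPv=\frac1{2\pi}\int\|R(\mathrm i\omega)v\|^2d\omega\le C\|v\|^2$. Since $\|e^{-sM}v\|\ge e^{-s\|M\|}\|v\|$, we also have $P\succeq cI$. If $r^+$ is the result of one step of \eqref{eq:res} from $r$, then
\[
\E\,(r^+)^TPr^+=r^TPr-\frac\theta n\|r\|^2+\frac{\theta^2}{n}\sum_i(e_i^Tr)^2(M^TPM)_{ii}\le\Bigl(1-\frac{c\theta}n\Bigr)r^TPr
\]
for $\theta\le\theta_0$, where $\theta_0$ does not depend on $d$.

Both $w_t-w_0$ and $w_\infty-w_0$ lie in the range of $V^T$, and $Xw_\infty=y$. Hence $w_t-w_\infty=d^{-1/2}V^TM^{-1}r_t$. Together with $\|r_0\|\le C\sqrt d\,\|w_0-w_\infty\|$, this proves Part I.

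For Part II, write
\[
w_\infty-w_*=(I-V^TR(0)\bar X)(w_0-w_*)+d^{-1/2}V^TR(0)\xi .
\]
The conditional risk is $\frac{\beta^2}d\|I-V^TR(0)\bar X\|_F^2+\frac{\sigma^2}d\|V^TR(0)\|_F^2$. Apply Proposition \ref{prop}.II with $m=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lp}.III}

\begin{proof}
By Proposition \ref{prop}.III, w.h.p.\ there is a unit vector $v\in\mathbb C^n$, depending only on $X$, with $v^TM=\lambda v^T$ and $\re\lambda\le-z_\star/2$. Since $\xi$ has a density, $v^Tr_0\ne0$ almost surely. By \eqref{eq:res},
\[
\E\,v^Tr_t=v^Tr_0\prod_{s\le t}(1-\theta_s\lambda/n).
\]
The first claim follows from $|1-\theta_s\lambda/n|\ge1+z_\star\theta_s/(2n)$ and Jensen's inequality, with $c_0=|v^Tr_0|^2/(2n)$.

The second claim follows from Lemma \ref{lem:escape} once every $e_i$ is known to be cyclic for $M$. We show that $\det[e_1,Me_1,\dots,M^{n-1}e_1]\ne0$ almost surely on the event that $S=\sign(X)$ has rank $n$. This event holds w.h.p., and the other $e_i$ follow by symmetry.

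The determinant is real analytic in $X$ on each open orthant, so it suffices to show that it does not vanish identically there. It is nonzero whenever $M$ is tridiagonal with nonzero off-diagonals. For $p>1$, this occurs at the point with rows $x_i=\pm e_i\pm e_{i+1}$ in the closure of the orthant, and $M$ is continuous at that point. For $p=1$, on the orthant $M=\kappa^{-2}Y\diag(Y_{11},\dots,Y_{nn})$ with $Y=XS^T$. The determinant is then a polynomial in $X$. It is not the zero polynomial, because $Y$ takes every value as $X$ ranges over $\R^{n\times d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sign}.I}

\begin{proof}
Let $\tau=\sqrt{2/\pi}$, $S=\sign(X)$ and $Z=X-\tau S$. We give the algorithm $w_*$ and $\xi$, and let it recover $y$ with one extra pass. After adding null queries, it makes $T=kn$ queries, to rows $i_1,\dots,i_T$, with each row used $k\le2d^{1-\epsilon}$ times.

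Let $\calF_0$ be generated by $S,w_0,w_*,\xi$ and the internal randomness, and let $\calF_t$ also contain the first $t$ answers. Each query is determined by the past and conditions one row on a linear functional. By induction, given $\calF_t$, the rows of $X$ are independent restricted Gaussians. Given $\calF_0$, the entries of $Z$ are independent and centered, with variance $1-\tau^2$.

\emph{Step 1: a ridge bound.} Fix $m\in(\tau^2/\gamma,1)$. Let $z=\phi(m)>0$ and $Q=z(SS^T/d+zI)^{-1}$, so that $0\preceq Q\preceq I$. By the Marchenko--Pastur law, $\Tr Q/(nz)$ tends to the positive root of $1/G=z+1/(1+\gamma G)$, which is $m/(1-\gamma m)$. Thus, in probability,
\begin{equation}\label{eq:mp}
\Tr Q/n\to1-m,\qquad \xi^TQ\xi/n\to(1-m)\sigma^2 .
\end{equation}
Put $u=\hat w-w_*$ and $r=X\hat w-y=\tau Su+(Zu-\xi)$. For every $h$ we have $\min_v(\|\tau Sv+h\|^2+\tau^2zd\|v\|^2)=h^TQh$. Therefore
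\begin{equation}\label{eq:ridge}
\|r\|^2\ge(Zu-\xi)^TQ(Zu-\xi)-\tau^2zd\|u\|^2 .
\end{equation}

\emph{Step 2: the effect of the queries.} Define the martingales
\[
Z_t=\E[Z|\calF_t],\qquad N_t=\E[Z^TQZ|\calF_t]=Z_t^TQZ_t+\sum_iQ_{ii}\Cov(x_i|\calF_t).
\]
They start at $Z_0=0$ and $N_0=(1-\tau^2)(\Tr Q)I$. Only row $i_t$ changes its conditional law at time $t$. So $Z_t-Z_{t-1}=e_{i_t}\Delta_t^T$ for some $\Delta_t\in\R^d$, and
\[
N_t-N_{t-1}=\Delta_tb_t^T+b_t\Delta_t^T+E_t,\qquad b_t=Z_{t-1}^TQe_{i_t},\qquad\|E_t\|\le1+\|\Delta_t\|^2 .
\]
The last bound holds because all the conditional covariances lie between $0$ and $I$, by Fact \ref{fact:lc}.

Write $Y\prec a$ if $(\E|Y|^q)^{1/q}\le C_{q,\nu}d^\nu a$ for all $q\ge1$ and $\nu>0$. This relation passes to products, and to maxima of polynomially many variables that satisfy it uniformly. Schatten $q$-norms and operator norms differ here by a factor at most $d^{1/q}$. Taking $q$ large, we may therefore use Fact \ref{fact:mart} with operator norms and $\prec$. This gives four estimates.
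\begin{itemize}
\item By Lemma \ref{lem:query}, $\max_t\|\Delta_t\|\prec1$.
\item Jensen's inequality gives $\|Z_T\|\prec\sqrt d$. By Fact \ref{fact:mart}, $\|\sum_t\Delta_t\Delta_t^T\|\prec d$.
\item If $v$ is $\calF_0$-measurable and $\|v\|\le1$, then $Z_t^Tv=\sum_{s\le t}v_{i_s}\Delta_s$ and $\sum_sv_{i_s}^2\le k$. Hence $\|Z_t^Tv\|\prec\sqrt k$. Taking $v=Qe_i$ for each $i$ gives $\max_t\|b_t\|\prec\sqrt k$. Taking $v=Q\xi/\|\xi\|$ gives $\|Z_T^TQ\xi\|\prec\sqrt{kd}$.
\item We have $b_t=\E[Z^TQe_{i_t}|\calF_{t-1}]$ and $\sum_tZ^TQe_{i_t}e_{i_t}^TQZ\preceq kZ^TZ$. The second part of Fact \ref{fact:mart} gives $\|\sum_tb_tb_t^T\|\prec kd$.
\end{itemize}
Since
\[
(N_t-N_{t-1})^2\preceq3\bigl(\|b_t\|^2\Delta_t\Delta_t^T+\|\Delta_t\|^2b_tb_t^T+\|E_t\|^2I\bigr),
\]
we obtain $\|\sum_t(N_t-N_{t-1})^2\|\prec kd$, and then $\|N_T-N_0\|\prec\sqrt{kd}$. As $k\le2d^{1-\epsilon}$, w.h.p.
\begin{equation}\label{eq:small}
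\|N_T-N_0\|+\|Z_T^TQ\xi\|\le d^{1-\epsilon/4}.
\end{equation}

\emph{Step 3: conclusion.} The vector $u$ is $\calF_T$-measurable. Take conditional expectations in \eqref{eq:ridge} and use \eqref{eq:mp} and \eqref{eq:small}. On an $\calF_T$-measurable event that holds w.h.p.\ and does not depend on $u$,
\[
\frac1n\E[\|r\|^2|\calF_T]\ge(1-m)\sigma^2+\chi\|u\|^2-o(1)(1+\|u\|^2),
\]
where
\[
\chi=(1-\tau^2)(1-m)-\frac{\tau^2z}\gamma=(1-m)\Bigl(1-\frac{\tau^2}{\gamma m}\Bigr)>0 .
\]
In particular $\|u\|^2\le C\,\E[\|r\|^2|\calF_T]/n$. The map $X\mapsto\|Xu-\xi\|$ is $\|u\|$-Lipschitz. By Fact \ref{fact:lc}, except with conditional probability $e^{-(\log d)^2/2}$,
\[
\|r\|\ge\E[\|r\|^2|\calF_T]^{1/2}-(1+\log d)\|u\|=(1-o(1))\,\E[\|r\|^2|\calF_T]^{1/2}.
\]
Thus $\calL(\hat w)\ge(1-m)\sigma^2/2-o(1)$, and a union bound covers polynomially many outputs. Finally, choose $m$ close to $\tau^2/\gamma$.
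\end{proof}

\subsection{Proof of Theorem \ref{thm:sign}.II}

\begin{proof}
Take $p=1$, $m=\tau^2/\gamma$ and $z=\phi(m)$. Then $m<\tau/\sqrt\gamma$, $z>z_\star$ and $\varrho^2=m$. One pass determines all the $\|x_i\|_1$, and hence $V$. Starting from $a=0$, iterate
\[
a\leftarrow a-\theta\bigl((M+zI)a-y\bigr),
\]
and output $\hat w=d^{-1/2}V^Ta$. Each iteration costs one pass, because $Ma=X(d^{-1/2}V^Ta)$.

The Lyapunov argument for Theorem \ref{thm:lp}.I applies to $M+zI$. For a small constant $\theta$, it shows that $a\to R(z)y$ at a geometric rate independent of $d$. The limiting residual is $-zR(z)\xi$. By Proposition \ref{prop}.II and the concentration of Gaussian quadratic forms, the corresponding loss tends in probability to $\frac{\sigma^2}2(1-m)^2/(1-\varrho^2)=\calL_\star$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}

\begin{proof}
Let $\mathcal C$ consist of the odd nondecreasing Lipschitz functions $f$ that are concave on $[0,\infty)$ and satisfy $\E gf(g)=1$. For $f_1,\dots,f_n\in\mathcal C$, let $M_f$ have $i$th column $Xf_i(x_i)/d$. We first show that, for small $\gamma$, w.h.p.
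\begin{equation}\label{eq:unif}
\sup_{f_1,\dots,f_n\in\mathcal C}\|M_f-I\|\le\tfrac12 .
\end{equation}

For $f\in\mathcal C$, the normalization gives $f(1)\le C$, and concavity gives $0\le f'(s)\le C/\min\{s,1\}$. Let $\chi_s(x)=-\sign(x)1_{|x|\le s}$ for $0<s<1$, and $\chi_s(x)=\sign(x)1_{|x|>s}$ for $s\ge1$. Then $f=f(1)\sign+\int_0^\infty f'(s)\chi_s\,ds$. With $E(\chi)=X\chi(X)^T/d-\E[g\chi(g)]I$, the supremum in \eqref{eq:unif} is at most
\begin{equation}\label{eq:layers}
C\|E(\sign)\|+C\int_0^\infty\|E(\chi_s)\|\frac{ds}{\min\{s,1\}} .
\end{equation}

For each fixed odd $\chi$ with $|\chi|\le1$, Bernstein's inequality and a net argument give $\|E(\chi)\|\le C\sqrt\gamma$ w.h.p. Let $\pi_s=\Prob(\chi_s(g)\ne0)$. Lata{\l}a's theorem \cite{latala} bounds the expected norm of an $n\times d$ matrix of i.i.d.\ centered entries $Y$ by $C\sqrt d\,(\E Y^4)^{1/4}$. Hence $\E\|\chi_s(X)\|\le C\sqrt d\,\pi_s^{1/4}$. Moreover, $\|\chi_s(X)\|$ has bounded variance, since it is a convex Lipschitz function of independent bounded variables.

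It follows that
\[
\E\Bigl[1_{\|X\|\le3\sqrt d}\,\bigl(\|E(\chi_s)\|-C\min\{\sqrt\gamma,\pi_s^{1/4}\}\bigr)_+\Bigr]
\]
tends to zero for each $s$ and is at most $C\pi_s^{1/4}$. This bound is integrable against $ds/\min\{s,1\}$. By dominated convergence, \eqref{eq:layers} is w.h.p.\ at most
\[
C\sqrt\gamma+C\int_0^\infty\min\{\sqrt\gamma,\pi_s^{1/4}\}\frac{ds}{\min\{s,1\}}+o(1).
\]
The constants are absolute and the first two terms vanish as $\gamma\to0$. This proves \eqref{eq:unif}.

Now let $a(u)=\E g\psi(ug)$. This function is odd, nondecreasing and $L_K$-Lipschitz, and it is positive and concave on $(0,\infty)$. Given a residual $r$ with coordinates $r^{(i)}$, take $f_i(x)=\psi(r^{(i)}x)/a(r^{(i)})$, or $f_i(x)=x$ if $r^{(i)}=0$. These functions lie in $\mathcal C$, and sampling $i$ changes $r$ by $-\eta d\,a(r^{(i)})M_fe_i$. For $\Phi(r)=\sum_i\int_0^{r^{(i)}}a(u)\,du$, smoothness and \eqref{eq:unif} give
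\[
\E\Phi(r^+)\le\Phi(r)-\frac{\eta d}n\Bigl(\frac12-\frac98\eta dL_K\Bigr)\|a(r)\|^2\le\Phi(r)-\frac{\eta d}{4n}\|a(r)\|^2 .
\]
So $\Phi(r_t)$ is a nonnegative supermartingale, and it is almost surely bounded.

On each sublevel set of $\Phi$, the quantities $\Phi(r)$, $\|a(r)\|^2$ and $\|r\|^2$ are comparable. Hence, for every integer $J$, the expectation $\E[\Phi(r_t)1\{\max_{s<t}\Phi(r_s)\le J\}]$ decays geometrically. By the Borel--Cantelli lemma and a union over $J$, almost surely $r_t\to0$ exponentially. Since $\|w_t-w_{t-1}\|\le\eta L_K\|X\|\|r_{t-1}\|$, the weights converge exponentially as well.
\end{proof}

\subsection{Auxiliary Results}

\begin{proof}[Proof of Proposition \ref{prop}]
In this proof $\gamma$ stands for $n/d$, also in the definition of $z_\star$. All constants are uniform for $n/d$ near its limit.

\emph{Step 1: linearization.} Let $D=\diag(\|x_i\|_p/\kappa)$ and $V_0=\psi_p(X)/(\mu_p\sqrt d)$. Since $|g|^p$ has moments of all orders, a union bound gives, w.h.p.,
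\begin{equation}\label{eq:D}
V=D^{2-p}V_0,\qquad\|D-I\|\le d^{-1/3}.
\end{equation}
Define
\[
H(z)=\begin{pmatrix}zI_n&\bar X\\-V^T&I_d\end{pmatrix},\qquad\text{so that}\qquad
H(z)^{-1}=\begin{pmatrix}R&-R\bar X\\V^TR&I-V^TR\bar X\end{pmatrix}.
\]
In particular $\|R(z)\|\le\|H(z)^{-1}\|\le C(1+\|R(z)\|)$. Let $H_0(z)$ be the same matrix with $V_0$ in place of $V$, and let $H_\free(z)$ be the free model of $H_0(z)$. Write $s(Y)=\|Y^{-1}\|^{-1}$, with $s(Y)=0$ if $Y$ is not invertible. We claim that w.h.p., uniformly on any fixed bounded set of $z$,
\begin{equation}\label{eq:compare}
|s(H(z))-s(H_\free(z))|\le d^{-1/7}.
\end{equation}

The pairs $(X_{ij},\psi_p(X_{ij}))$ are independent and symmetric, and their covariance is nonsingular because $\tau<1$. Set a pair to zero when $|X_{ij}|>\log d$, and restore its covariance by a linear map $I+O(d^{-10})$. W.h.p.\ this changes $H_0$ by $O(d^{-8})$ in norm. Apply Fact \ref{fact:free} to the Hermitian dilation of the resulting matrix, with $t=10\log d$. Its variance parameter is $O(1)$, while $v=O(d^{-1/2})$ and $b\le d^{-1/2}(\log d)^C$. The distance from $0$ to the spectrum of the dilation of $Y$ is $s(Y)$. We obtain an error $o(d^{-1/7})$ for each $z$, with probability $1-O(d^{-9})$. Both quantities are $1$-Lipschitz in $z$, so a net of mesh $1/d$ and \eqref{eq:D} prove \eqref{eq:compare}.

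\emph{Step 2: the free model.} We use a Fock space factorization, in the spirit of \cite{lehner}. Let $l(u)$ be the creation operators on a full Fock space with vacuum $\Omega$. They satisfy $l(u)^*l(v)=\langle u,v\rangle$ and $l(u)^*\Omega=0$. For real vectors $u$, the operators $l(u)+l(u)^*$ form a semicircular family whose covariance is the inner product. Choose real vectors $u_{ij},v_{ij}$, orthogonal for different pairs $(i,j)$, with
\[
\|u_{ij}\|^2=\langle u_{ij},v_{ij}\rangle=\frac1d,\qquad\|v_{ij}\|^2=\frac1{\tau^2d}.
\]
This is the covariance of $(\bar X_{ij},(V_0)_{ij})$. Let $\mathsf C$ be the operator matrix with entry $l(u_{ij})$ at $(i,n+j)$, entry $-l(v_{ij})$ at $(n+j,i)$, and zeros elsewhere. Define $\mathsf A$ in the same way with $l^*$ in place of $l$. Then $H_\free(z)=\diag(zI_n,I_d)+\mathsf C+\mathsf A$.

Suppose that $z=\phi(m)$, where $m\in\mathbb C$ and $0<|m|\le\gamma^{-1/2}$. Put $G_2=1-\gamma m$, $G_1=m/G_2$ and $G=\diag(G_1I_n,G_2I_d)$. The relations above give $\mathsf AG\mathsf C=-\diag(G_2I_n,\gamma G_1I_d)$. Since $1/G_1-G_2=z$ and $1/G_2-\gamma G_1=1$,
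\begin{equation}\label{eq:factor}
H_\free(z)=(I+\mathsf AG)\,G^{-1}(I+G\mathsf C).
\end{equation}
The operator $G\mathsf C$ maps the first block into the second, multiplying all norms by $|G_2|/\tau$. It maps the second block into the first, multiplying all norms by $\sqrt\gamma|G_1|$. For $(\mathsf AG)^*$, the corresponding factors are $|G_2|$ and $\sqrt\gamma|G_1|/\tau$. The squares of both operators therefore have norm $\varrho=|m|\sqrt\gamma/\tau$.

If $\varrho<1$, both outer factors in \eqref{eq:factor} are inverted by Neumann series. As $|G_2|\ge1-\sqrt\gamma$, we get $\|H_\free(z)^{-1}\|\le C(1-\varrho)^{-2}$. Since $\mathsf A$ annihilates $e_a\otimes\Omega$,
\[
H_\free(z)^{-1}(e_a\otimes\Omega)=G_{aa}\sum_{j\ge0}(-G\mathsf C)^j(e_a\otimes\Omega).
\]
The terms are orthogonal, because they lie in different levels of the Fock space. Consider the first block of this vector for $a\le n$, its second block for $a\le n$, and its second block for $a>n$. Their squared norms are, respectively,
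\begin{equation}\label{eq:blocks}
\frac{|G_1|^2}{1-\varrho^2},\qquad\frac{|m|^2}{\tau^2(1-\varrho^2)},\qquad\frac{|G_2|^2}{1-\varrho^2}.
\end{equation}
These blow up as $m\uparrow\tau/\sqrt\gamma$, so $s(H_\free(z_\star))=0$.

\emph{Step 3: Parts I and II.} For Part I it suffices to consider bounded $z$, since $\|M\|\le C$. The two roots of $\phi(m)=z$ have product $1/\gamma$, so one of them has $|m|\le\gamma^{-1/2}$. As $\phi(m)=1/m+\gamma m-1-\gamma$, we have $\phi(|m|)\ge\re z\ge z_\star+\delta$. The function $\phi$ decreases on $(0,\gamma^{-1/2}]$, so $\varrho\le1-c_\delta$. Step 2 and \eqref{eq:compare} prove Part I.

For Part II, consider a fixed word in $H_0$, $H_0^*$ and the two block projections. Its normalized trace differs from that of the free model by $o(1)$ in probability. This is Wigner's moment computation: the surviving closed walks traverse each edge of a tree twice, so they involve only the covariance of the pairs. By \eqref{eq:D}, the same holds for $H$. The spectra of $H^*H$ and $H_\free^*H_\free$ lie w.h.p.\ in a fixed interval $[c,C]$. Thus $H^{-1}=(H^*H)^{-1}H^*$ is uniformly approximated by polynomials, and the three limits are those in \eqref{eq:blocks}.

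\emph{Step 4: Part III.} We may assume that $\delta<z_\star/4$. Let $\mathcal D_\rho$ be the closed disc with center $z_\star+\delta$ and radius $\rho$. Suppose that $M+zI$ is invertible on $\mathcal D_{3\delta}$. Then $\log\|R\|$ and $\|R\|^{1/4}$ are subharmonic there. Outside an event of vanishing probability, three bounds hold:
\begin{itemize}
\item $\|R\|\le d^{25}$ on $\mathcal D_{2\delta}$, by Lemma \ref{lem:poly} and the sub-mean value inequality;
\item $\|R\|\le C_\rho$ on $\mathcal D_\rho$ for a fixed $\rho<\delta$, by Part I;
\item $\|R(z_\star)\|\ge cd^{1/7}$, by \eqref{eq:compare} and $s(H_\free(z_\star))=0$.
\end{itemize}
The point $z_\star$ lies on the boundary of $\mathcal D_\delta$. The three circles theorem gives
\[
cd^{1/7}\le C_\rho^{1-\omega}d^{25\omega},\qquad\omega=\frac{\log(\delta/\rho)}{\log(2\delta/\rho)}.
\]
If $\rho$ is chosen so that $25\omega<1/7$, this is false for large $d$. Hence w.h.p.\ $M$ has an eigenvalue within $4\delta$ of $-z_\star$. Since $\delta$ is arbitrary, Part III follows.
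\end{proof}

The next lemma adapts the fractional moment idea of Aizenman and Molchanov \cite{aizenman}.

\begin{lemma}\label{lem:poly}
For each compact $\mathcal D\subset\mathbb C\setminus\{0\}$, w.h.p.\ $\int_{\mathcal D}\|R(z)\|^{1/4}\,d^2z\le d^6$.
\end{lemma}

\begin{proof}
Let $X'=D^{2/p-1}X$ and $V'=\psi_p(X')/(d\mu_p)$. Then $M'=X'V'^T$ equals $D^{2/p-1}MD^{1-2/p}$. By \eqref{eq:D}, it suffices to bound $R'=(M'+zI)^{-1}$ up to a constant factor. We have $R'=z^{-1}(I-X'B)$, where $B=V'^TR'$.

Fix $i,j$, and let $T_h$ multiply the entry $X'_{ij}$ by $e^h$. This multiplies $V'_{ij}$ by $e^{(p-1)h}$. The determinant $f=\det(zI+X'V'^T)$ is affine in each of these two entries. Its derivative in $X'_{ij}$, with $V'$ held fixed, is $fB_{ji}$. Therefore, at $T_hX'$,
\[
f=c_0+c_1e^h+c_2e^{(p-1)h}+c_3e^{ph},\qquad X'_{ij}B_{ji}=\frac{c_1e^h+c_3e^{ph}}{f}.
\]
For $p=1$ we take $c_2=c_3=0$. Otherwise the four exponents are distinct, since $p\ne2$. In both cases $\sup_{[0,1]}|f|\ge c\max_l|c_l|$, and this maximum is nonzero for all but finitely many $z$. By Fact \ref{fact:turan}, the set of $h\in[0,1]$ where $|f|\le u\max_l|c_l|$ has measure at most $Cu^{1/3}$. Setting $F(X')=|X'_{ij}B_{ji}|^{1/4}$, we conclude that
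\begin{equation}\label{eq:frac}
\int_0^1F(T_hX')\,dh\le C .
\end{equation}

A row $x'$ of $X'$ determines the original row as $x=\nu^ax'$, where $\nu=\|x'\|_p/\kappa$ and $a=p/2-1$. The Jacobian of this map is $(1+a)\nu^{ad}$. So the rows of $X'$ are independent, with density proportional to $\nu^{ad}\exp(-\nu^{2a}\|x'\|^2/2)$. Let $\mathcal G$ be the event that every row has $\nu\in[1/2,2]$ and $\|x'\|^2\le2d$. It holds w.h.p.

For $|h|\le1/d$, the map $T_h$ changes $\log\nu$ and $\log\|x'\|$ by at most $1/d$. Starting from $\mathcal G$, it thus changes the density by a bounded factor. A change of variables gives $\E[1_{\mathcal G}F(X')]\le C\,\E F(T_hX')$. Average over $h\in[0,1/d]$, integrate over $z$, and use \eqref{eq:frac}:
\[
\E\Bigl[1_{\mathcal G}\int_{\mathcal D}|X'_{ij}B_{ji}|^{1/4}\,d^2z\Bigr]\le Cd .
\]
By Markov's inequality, the sum of these integrals over $i,j$ is at most $d^4$ w.h.p. Also, w.h.p., $\min_{i,j}|X'_{ij}|\ge d^{-4}$ and $\|X'\|\le C\sqrt d$. Hence $\int_{\mathcal D}\|B\|^{1/4}\le d^5$, and the lemma follows.
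\end{proof}

\begin{lemma}\label{lem:escape}
Let a real $n\times n$ matrix $M$ have an eigenvalue with negative real part, and let every $e_i$ be cyclic for $M$. For every small enough constant $\theta>0$ and every $r_0\ne0$, the iterates \eqref{eq:res} satisfy $\liminf_tt^{-1}\log\|r_t\|>0$ almost surely.
\end{lemma}

\begin{proof}
Constants in this proof depend on $M$ but not on $\theta$. Let $\Pi$ be the spectral projection for the eigenvalues with negative real part. Cyclicity gives $\Pi e_i\ne0$, and so $\Pi Me_i\ne0$, for all $i$. We can choose $a>0$ and an inner product, with norm $|\cdot|$, for which $\Pi$ is orthogonal and
\[
\alpha(v):=-\frac{\langle v,Mv\rangle}{n|v|^2}
\]
is at least $2a$ on the range of $\Pi$ and at most $a$ on its kernel.

Let $|r|=1$ and $s=|\Pi r|^2$. When $s>0$, we have $\alpha(\Pi r)-\alpha(r)\ge(1-s)a$. Choose $\epsilon\in(0,1)$ so that $s>1-\epsilon$ implies $\alpha(r)\ge a$. The step $\Delta=-\theta Me_ie_i^Tr$ satisfies $\E|\Pi\Delta|^2=\theta^2b$, where $0<b_0\le b\le b_1$ uniformly in $r$. Set $\Lambda=3b_1/(2\epsilon a)$, and define
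\[
W(r)=|\Pi r|^2+\Lambda\theta|r|^2,\qquad F(r)=\log\bigl(W(r)/|r|^2\bigr),\qquad u=s/W(r)\in[0,1].
\]

The relative increment of $W$ is $2\langle\Pi r,\Pi\Delta\rangle/W=O(\sqrt\theta)$, plus terms of size $O(\theta)$. Expanding the logarithm to second order gives
\[
\E\log\frac{W(r+\Delta)}{W(r)}\ge\frac{2\theta s\,\alpha(\Pi r)+\theta^2b+2\Lambda\theta^2\alpha(r)}W-\frac{2\theta^2sb}{W^2}-O(\theta^{3/2}),
\]
where $s\,\alpha(\Pi r)=0$ if $s=0$. Also $\E\log|r+\Delta|^2=2\theta\alpha(r)+O(\theta^2)$. Since $\theta/W=(1-u)/\Lambda$,
\[
\E F(r+\Delta)-F(r)\ge\theta\Bigl[2u(1-s)a+\frac b\Lambda(1-u)(1-2u)\Bigr]-O(\theta^{3/2}).
\]
If $s\le1-\epsilon$, the bracket is at least $b_0/\Lambda$, because $(1-u)(1-2u)\ge1-3u$. If $s>1-\epsilon$, then $1-u=O(\theta)$, so the bracket is at least $-O(\theta)$; in this case $\alpha(r)\ge a$.

Choose $J$ with $Jb_0/\Lambda\ge2a+2\sup|\alpha|$. In both cases, for small $\theta$, the function $\log|r|^2+JF(r)$ has expected increment at least $a\theta$. By homogeneity this holds at every $r\ne0$. Its increments are bounded, and $F$ is bounded for fixed $\theta$. The strong law for martingales gives $\liminf_tt^{-1}\log|r_t|^2\ge a\theta$.
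\end{proof}

\begin{lemma}\label{lem:query}
Let $x$ be a restricted Gaussian and let $U$ be a linear functional of $x$. Then $\E\|\E[x|U]-\E x\|^q\le C_q$ for every $q\ge1$, where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
We may assume that $U$ is not constant, and normalize it to have mean $0$ and variance $1$. Its density $f$ is then at most $1$. Fix $s$ in the interior of its support, and let $a=\|\E[x|U=s]-\E x\|$. Choose a unit vector $v$ such that $Y=v^T(x-\E x)$ satisfies $\E[Y|U=s]=a$. By Fact \ref{fact:lc}, the function
\[
F(t,b)=f(t)\,\Prob(Y\ge b\,|\,U=t)
\]
is log-concave in $(t,b)$, and $F(s,a)\ge f(s)/e$.

By Chebyshev's inequality, $\Prob(Y\ge-2)\ge3/4$ and $\Prob(|U|>4)\le1/16$. Also $\Prob(|U-s|<1/4)\le1/2$. So $F(\cdot,-2)$ has integral at least $3/16$ over $\{|t|\le4,\ |t-s|\ge1/4\}$. There is therefore a point $t_1$ with $|t_1-s|\ge1/4$ and $F(t_1,-2)\ge1/50$.

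Now use log-concavity on the segment from $(s,a)$ to $(t_1,-2)$, and monotonicity in $b$. For every $t$ between $s$ and $(s+t_1)/2$, we get $F(t,a/2-1)\ge f(s)/50$. Integration gives $\Prob(Y\ge a/2-1)\ge f(s)/400$. The tail bound of Fact \ref{fact:lc} yields
\[
a\le2+2\sqrt{2\log(400/f(s))}.
\]
Finally, Cauchy--Schwarz with the weight $1+t^2$ gives $\E f(U)^{-1/2}=\int\sqrt f\le\sqrt{2\pi}$. All moments of $\log(1/f(U))$ are thus bounded by absolute constants, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bernstein} J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, ``signSGD: Compressed optimisation for non-convex problems,'' in \emph{Proc. ICML}, 2018.

\bibitem{maddison} C. J. Maddison, D. Paulin, Y. W. Teh, and A. Doucet, ``Dual space preconditioning for gradient descent,'' \emph{SIAM J. Optim.}, vol. 31, 2021.

\bibitem{source} R. Ghane, D. Akhtiamov, and B. Hassibi, ``Dual space preconditioning for gradient descent in the overparameterized regime,'' arXiv:2603.10485, 2026.

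\bibitem{sethares} W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, and R. R. Bitmead, ``Excitation conditions for signed regressor least mean squares adaptation,'' \emph{IEEE Trans. Circuits Syst.}, vol. 35, 1988.

\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, 2019.

\bibitem{lorenz} D. A. Lorenz, S. Rose, and F. Sch\"opfer, ``The randomized Kaczmarz method with mismatched adjoint,'' \emph{BIT Numer. Math.}, vol. 58, 2018.

\bibitem{xiao} K. L. Xiao, N. Marshall, A. Agarwala, and E. Paquette, ``Exact risk curves of signSGD in high-dimensions: Quantifying preconditioning and noise-compression effects,'' in \emph{Proc. ICML}, 2025.

\bibitem{kim} J. Kim, D. Song, and C. Yun, ``Scaling laws of SignSGD in linear regression: When does it outperform SGD?'' arXiv:2603.02069, 2026.

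\bibitem{li} J. Li, X. Tang, and D. Zou, ``The implicit bias of steepest descent with mini-batch stochastic gradient,'' arXiv:2602.11557, 2026.

\bibitem{gao} Y. Gao, ``On the global convergence of stochastic Adam for physics-informed neural networks,'' arXiv:2611.11905, 2026.

\bibitem{vinayak} Vinayak and L. Benet, ``Spectral domain of large nonsymmetric correlated Wishart matrices,'' arXiv:1403.7250, 2014.

\bibitem{akemann} G. Akemann, S.-S. Byun, and N.-G. Kang, ``A non-Hermitian generalisation of the Marchenko--Pastur distribution: From the circular law to multi-criticality,'' \emph{Ann. Henri Poincar\'e}, vol. 22, 2021.

\bibitem{byun} S.-S. Byun and J. Y. Park, ``Numerical ranges of non-normal random matrices: Elliptic Ginibre and non-Hermitian Wishart ensembles,'' arXiv:2602.20469, 2026.

\bibitem{bvh} T. Brailovskaya and R. van Handel, ``Universality and sharp matrix concentration inequalities,'' \emph{Geom. Funct. Anal.}, vol. 34, 2024.

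\bibitem{bcsv} A. S. Bandeira, G. Cipolloni, D. Schr\"oder, and R. van Handel, ``Matrix concentration inequalities and free probability II. Two-sided bounds and applications,'' arXiv:2406.11453, 2024.

\bibitem{han} Y. Han, ``Outliers and bounded rank perturbation for non-Hermitian random band matrices,'' arXiv:2408.00567, 2024.

\bibitem{bai} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem{pisier} G. Pisier and Q. Xu, ``Non-commutative martingale inequalities,'' \emph{Comm. Math. Phys.}, vol. 189, 1997.

\bibitem{nazarov} F. L. Nazarov, ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type,'' \emph{St. Petersburg Math. J.}, vol. 5, 1994.

\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.

\bibitem{lovasz} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol. 30, 2007.

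\bibitem{hastie} T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, ``Surprises in high-dimensional ridgeless least squares interpolation,'' \emph{Ann. Statist.}, vol. 50, 2022.

\bibitem{latala} R. Lata{\l}a, ``Some estimates of norms of random matrices,'' \emph{Proc. Amer. Math. Soc.}, vol. 133, 2005.

\bibitem{lehner} F. Lehner, ``Computing norms of free operators with matrix coefficients,'' \emph{Amer. J. Math.}, vol. 121, 1999.

\bibitem{aizenman} M. Aizenman and S. Molchanov, ``Localization at large disorder and at extreme energies: An elementary derivation,'' \emph{Comm. Math. Phys.}, vol. 157, 1993.

\end{thebibliography}

\end{document}
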